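# LIMITS OF $C_p$-TYPE SELECTION FOR QUANTILE REGRESSION WITH MANY GROUP EFFECTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how well any rule can select among quantile regression fits at level $\tau$ when the regressors are indicators of groups of a fixed size $k\ge3$, with $k\tau$ not an integer. The design is fixed, the error density is known, and the true quantiles are bounded in mean square by a sufficiently large constant. Consider two models and normal errors. For the weighted squared error of Takanashi (2018), the minimax regret is $\exp\{-\Theta(\sqrt{\log n})\}$, which is slower than every power of the sample size $n$. For the excess check loss, it is $n^{-(k+1)/(4k)}$ up to logarithmic factors. Both rates extend to long lists of models and are attained by explicit criteria. Arbitrarily close to the normal density, there are densities under which no rule is asymptotically optimal for the first loss.

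**Key words:** Quantile regression, model selection, Mallows type criterion, minimax regret, deconvolution.

**JEL Classification Numbers:** C21, C52.

## 1. INTRODUCTION

We prove lower bounds for model selection in quantile regression (QR) and construct criteria that attain them. For least squares, the $C_p$ of Mallows (1973) is exactly unbiased, and Li (1987) proved its asymptotic optimality without restricting the dimension of the models. Takanashi (2018) carries this program over to QR. His loss is the squared error with the weights of Angrist, Chernozhukov and Fernández-Val (2006), evaluated at the pseudo-true coefficient. His results rest on a Bahadur representation and on a condition, (3.4) in his paper, that bounds the dimension.

One may hope that a better criterion would remove these restrictions and perform as $C_p$ does for least squares. We show that no criterion can, even when the error density is known. Our design is the one-way layout with $p$ groups of fixed size $k$. The regret of a rule is the expected amount by which its average loss exceeds that of the best candidate. For the hardest list of $M$ candidates, normal errors and $N=p/\log_2M$, the results under the assumptions of Section 2 are as follows.

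| Weights in the squared error | Minimax regret |
|---|---|
| Constant (Stein's formula applies) | $O(N^{-1/2})$ |
| Evaluated at the fit (excess check loss) | $N^{-(k+1)/(4k)}$, up to powers of $\log N$ |
| Evaluated at the pseudo-true value (Takanashi's loss) | $\exp\{-\Theta(\sqrt{\log N})\}$ |

The data and the fits are the same in all three rows, so the difficulty comes from the weights. In the last row, an arbitrarily small change in the error density can keep the regret away from zero altogether.

Section 2 sets up the problem. Section 3 gives the criteria and the main results and compares them with earlier work. The proofs are in the Appendix.

## 2. THE SELECTION PROBLEM, LOSS FUNCTIONS AND ASSUMPTIONS

### 2.1. *Basic Framework*

We use a fixed design, as in Li (1987). There are $n=kp$ observations
$$y_{gj}=q_{gj}+e_{gj},\qquad g=1,\dots,p,\quad j=1,\dots,k,$$
where the true quantiles $q_{gj}$ are unknown constants.

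ASSUMPTION 1. *The level $\tau\in(0,1)$ and the integer $k\ge3$ are fixed, and $k\tau$ is not an integer. The errors are i.i.d. with a known density $f$ that is bounded, continuous and positive. Their distribution function satisfies $F(0)=\tau$, and $\mathbb E e^4<\infty$.*

Let $\phi_v$ be the $N(0,v)$ density, $\phi=\phi_1$, and $\Phi$ the standard normal distribution function. Put $z=\Phi^{-1}(\tau)$. Most of our results concern normal errors.

ASSUMPTION 2. *The error density is $f(x)=\phi(x+z)$.*

The regressors are the $p$ group indicators, and a model is a selection vector $h\in\{0,1\}^p$. The $q_{gj}$ may vary within a group, so every model may be misspecified.

Let $\rho(x)=x(\tau-1\{x\le0\})$ and $r=\lceil k\tau\rceil$. The QR fit in group $g$ is $\hat q_g(h)=h_gy_{g(r)}$, where $y_{g(r)}$ is the $r$th smallest response in the group. We write $\mathbf y,\mathbf q,\mathbf e\in\mathbb R^k$ for the vectors of one group and $|\cdot|$ for the Euclidean norm.

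### 2.2. *Two Loss Functions*

Define
$$\ell(u)=\mathbb E[\rho(e-u)-\rho(e)]=\int_0^u(F(x)-\tau)\,dx,\qquad w(u)=\int_0^1(1-a)f(au)\,da .$$
Then $\ell(u)=w(u)u^2$, and $w$ is the weight of Angrist et al. (2006). We follow their sign convention. Takanashi prints the argument with the opposite sign, which makes no difference for symmetric $f$.

The pseudo-true coefficient $t(\mathbf q)$ of a group minimizes $\sum_j\ell(t-q_j)$. It is the unique solution of
$$\sum_{j=1}^kF(t-q_j)=k\tau. \tag{2.1}$$
Put $q_g^*(h)=h_gt(\mathbf q_g)$. We study the losses
$$L^\circ(h)=\frac1n\sum_{g,j}w\big(q^*_g(h)-q_{gj}\big)\big(\hat q_g(h)-q_{gj}\big)^2,\qquad 
L^\rho(h)=\frac1n\sum_{g,j}\ell\big(\hat q_g(h)-q_{gj}\big).$$
The first is the loss of Takanashi (2018, Section 2.3), with the pseudo-true coefficient computed for the given design. The second evaluates the weight at the fit. It is the excess check loss for predicting new responses at the same design points.

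For either loss, let $\Delta_g$ be the total loss in group $g$ when $h_g=0$ minus that when $h_g=1$. Then
$$nL(h)=nL(\mathbf 0)-\sum_gh_g\Delta_g. \tag{2.2}$$
We call $D(\mathbf q_g)=\mathbb E\Delta_g$ the expected gain, and write $D^\circ$ or $D^\rho$ to specify the loss.

### 2.3. *Minimax Regret*

Let $Q_B=\{q\in\mathbb R^n:\sum_{g,j}q_{gj}^2\le nB\}$. For $2\le M\le2^p$, put $N=p/\log_2M$ and
$$\mathcal R=\max_{|H|\le M}\ \inf_{\hat h}\ \sup_{q\in Q_B}\ \mathbb E_q\Big[L(\hat h)-\min_{h\in H}L(h)\Big].$$
Here $H\subset\{0,1\}^p$, and the infimum is over all rules with values in $H$, including randomized rules. We write $\mathcal R^\circ$ and $\mathcal R^\rho$ for the two losses. The letters $c,C$ denote positive constants that depend only on $k,\tau,f,B$ and may change from line to line.

## 3. SELECTION CRITERIA AND THEIR LIMITS

### 3.1. *The Expected Gain and Unbiasedness*

A $C_p$-type criterion has to estimate sums of expected gains. The next two lemmas describe the functions being estimated. Put
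$$S=F(1-F),\qquad A(\mathbf y)=\sum_j\big[\rho(y_j)-\rho(y_j-y_{(r)})\big],\qquad \theta=\frac{k+1}{2k}.$$

LEMMA 3. *Under Assumption 1, $D^\rho(\mathbf q)=\mathbb E A(\mathbf y)-\Omega(\mathbf q)$, where*
$$\Omega(\mathbf q)=\sum_{j=1}^k\int S(t-q_j)\,P\big(\#\{l\ne j:y_l\le t\}=r-1\big)\,dt. \tag{3.1}$$
*If Assumption 2 also holds, then $\Omega=\Omega_0*\phi_\theta^{\otimes k}$ for the bounded function $\Omega_0$ in (A.4).*

Thus the ideal penalty $\Omega$ would have a bounded unbiased estimator if we could observe the group with error variance $\theta<1$. We only observe it with variance one.

Takanashi's loss meets a stronger obstacle. The solution of (2.1) has complex branch points, and the risk inherits one of them.

LEMMA 4. *Suppose Assumptions 1 and 2 hold.*

*(i) For some $\eta>0$, $D^\circ$ extends holomorphically to $\{\mathbf q\in\mathbb C^k:|\operatorname{Im}\mathbf q|<\eta\}$, where it is bounded by $C(1+|\mathbf q|^2)$.*

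*(ii) There are a real $T\neq0$, a compact interval $I$ and constants $a,c,R>0$ such that $d(s)=D^\circ(0,\dots,0,T,s)$ satisfies*
$$\sup_I|d-\mathcal E|\ \ge\ c\Big(1+\sup_{s\in\mathbb C,\,|s|\le R}|\mathcal E(s)|\Big)^{-a} \tag{3.2}$$
*for every entire function $\mathcal E$.*

This already rules out an exactly unbiased criterion, even for a single sample quantile.

PROPOSITION 5. *Suppose Assumptions 1 and 2 hold and $p=1$. There are no statistics $C_0,C_1$, integrable for every $\mathbf q\in\mathbb R^k$, such that $\mathbb EC_h-\mathbb EL^\circ(h)$ is free of $h$ for every $\mathbf q$.*

*Proof.* Otherwise $D^\circ=k\,\mathbb E(C_0-C_1)$. In the normal location model, the mean of an everywhere integrable statistic is an entire function of $\mathbf q$. This contradicts (3.2). □

### 3.2. *Two Criteria*

Let $\mathcal F$ denote the Fourier transform. Fix a real even function $\kappa$ such that $\mathcal F\kappa$ is smooth, equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\kappa_\Lambda(x)=\Lambda\kappa(\Lambda x)$. Fix also a smooth function $\chi$ that equals one on $(-\infty,0]$ and zero on $[1,\infty)$.

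With $\Lambda_0^2=(\log N)/(12k)$, define kernels on $\mathbb R^k$ by
$$\mathcal FK^\circ(\boldsymbol\xi)=e^{|\boldsymbol\xi|^2/2}\prod_j\mathcal F\kappa(\xi_j/\Lambda_0),\qquad 
\mathcal FK^\rho(\boldsymbol\xi)=e^{(1-\theta)|\boldsymbol\xi|^2/2}\chi(|\boldsymbol\xi|^2-\log N).$$
The criteria, to be minimized over $H$, are
$$\begin{aligned}
C^\circ(h)&=-\sum_gh_g\,(D^\circ*K^\circ)(\mathbf y_g+z\mathbf 1),\\
C^\rho(h)&=\sum_{g,j}\rho\big(y_{gj}-\hat q_g(h)\big)+\sum_gh_g\,(\Omega_0*K^\rho)(\mathbf y_g+z\mathbf 1).
\end{aligned}$$
Neither requires knowledge of $B$.

### 3.3. *Limits of Asymptotic Optimality*

PROPOSITION 6. *Suppose Assumptions 1 and 2 hold. There is $B_0=B_0(k,\tau)$ such that, for each $B\ge B_0$ and all $p,M$ with $N$ sufficiently large,*
$$\exp\big(-C\sqrt{\log N}\big)\le\mathcal R^\circ\le\exp\big(-c\sqrt{\log N}\big).$$
*The minimizer of $C^\circ$ satisfies the upper bound. If $Q_B$ is replaced by $\{q:\max q_{gj}^2\le B\}$, the minimax regret is still at least $N^{-C/\log\log N}$.*

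PROPOSITION 7. *Under the same conditions,*
$$(\log N)^{-C}N^{-(k+1)/(4k)}\le\mathcal R^\rho\le(\log N)^{C}N^{-(k+1)/(4k)}.$$
*The minimizer of $C^\rho$ satisfies the upper bound.*

For medians of three observations, the exponent in Proposition 7 is $1/3$. It decreases to $1/4$ as $k$ increases.

Under normal errors the regret tends to zero, though slowly. Nearby densities do not allow even that.

PROPOSITION 8. *Fix $k,\tau$ as in Assumption 1 and let $\varepsilon>0$. There are constants $B,c>0$ and a density $f$ satisfying Assumption 1, with*
$$\sup_x(1+x^6)|f(x)-\phi(x+z)|\le\varepsilon,$$
*that have the following property. Let $H=\{\mathbf 0,\mathbf 1\}$. For every large $p$ and every rule $\hat h$, some $q\in Q_B$ satisfies*
$$\min_{h\in H}\mathbb E_qL^\circ(h)\ge c\qquad\text{and}\qquad P_q\Big(L^\circ(\hat h)\ge(1+c)\min_{h\in H}L^\circ(h)\Big)\ge c .$$

The first inequality gives Li's condition $\sum_h1/(n\,\mathbb EL^\circ(h))\to0$. That condition and moment bounds therefore do not suffice for asymptotic optimality, whatever the criterion. This does not contradict Takanashi's Proposition 17, because our dimension is unbounded.

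REMARK 9. *The lists in all our lower bounds contain $h=\mathbf 0$, whose loss is at most $\sqrt B$. Dividing by $\sqrt B$ turns each regret bound into a lower bound for $\mathbb E[L(\hat h)/\min_HL]-1$. In Proposition 6, take $M=2$ and let $k$ grow sufficiently slowly, with $B=B_0(k,\tau)$. This quantity is then at least $n^{-o(1)}$ along designs with $p/n\to0$.*

### 3.4. *Remark on Other Criteria and Earlier Work*

For unweighted squared error and normal errors, Stein (1981) provides an unbiased criterion. The divergence of a QR fit is the number of interpolated observations (see Li, Liu and Zhu (2007)), and Bellec and Zhang (2021) give general regret bounds for Stein's estimate. In our design the estimated gain is
$$\sum_j\big[(y_j+z)^2-(y_j+z-y_{(r)})^2\big]-2.$$
It differs from the realized gain by $2y_{(r)}\sum_j(e_j+z)-2$. This is a centered normal variable of variance $4kq_{(r)}^2$, plus a centered variable bounded by $C(1+|\mathbf e|^2)$. The proof of Lemma 10 below then gives the rate $N^{-1/2}$ in the Introduction.

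For the check loss, the closest works are Burman and Nolan (1995) and Giessing and He (2019). They approximate the ideal penalty when the dimension is small relative to $n$. Formula (3.1) is an exact covariance penalty in the spirit of Efron (2004). The coupled bootstrap of Oliveira, Lei and Tibshirani (2021) estimates squared-error risk at an increased noise level, whereas Lemma 3 calls for a decreased one. We know of no earlier lower bound showing that a choice between two QR fits, with known error density, costs more than order $n^{-1/2}$.

Rates of these two forms are familiar for linear functionals in deconvolution (Matias and Taupin (2004), Butucea and Comte (2009)), from which we take the spectral cutoff. The use of priors with matching moments follows Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). The principle that very fast approximation excludes branching is classical (see Gonchar (1972)). Our contribution is to identify the analytic structure of the QR risks and derive the selection rates from it. We prove the upper bounds only for the one-way layout with known normal errors.

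## APPENDIX

## A. PROOFS

### A.1. *Proofs of the Lemmas*

We first record some bounds that need only Assumption 1. Since $r-1<k\tau<r$, equation (2.1) gives $|t(\mathbf q)-q_{(r)}|\le C$. Also $|y_{(r)}-q_{(r)}|\le|\mathbf e|$, the function $\ell$ is 1-Lipschitz, and $w(u)\le C/(1+|u|)$.

Under either loss, the loss of an included group therefore differs from $\min_t\sum_j\ell(t-q_j)$ by at most $C(1+|\mathbf e|^2)$. This minimum is Lipschitz in $\mathbf q$. Hence
$$|\Delta-D(\mathbf q)|\le C(1+|\mathbf e|^2),\qquad |D(\mathbf q)-D(\mathbf q')|\le C(1+|\mathbf q-\mathbf q'|). \tag{A.1}$$
For Schwartz functions on $\mathbb R^m$, the Cauchy–Schwarz inequality and Plancherel's theorem give
$$\|K\|_1\le C_m\max_{|\alpha|\le m}\|\partial^\alpha\mathcal FK\|_2. \tag{A.2}$$

#### A.1.1. Proof of Lemma 3

For real $e$ and $u$,
$$\ell(u)-\rho(e-u)+\rho(e)=\int_0^u\big(F(x)-1\{e\le x\}\big)dx .$$
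Apply this with $e=e_j$ and $u=y_{(r)}-q_j$. Moving the lower limit to $-\infty$ adds an integrable variable with mean zero. The expectation is thus
$$\int\mathbb E\Big[1\{y_{(r)}>t\}\big(F(t-q_j)-1\{y_j\le t\}\big)\Big]dt .$$
Condition on the responses other than $y_j$. If exactly $r-1$ of them are at most $t$, then $1\{y_{(r)}>t\}=1\{y_j>t\}$, and the conditional expectation is $S(t-q_j)$. Otherwise the indicator does not depend on $y_j$, and the conditional expectation is zero. Summing over $j$ and using $\ell(-q_j)=\mathbb E[\rho(y_j)-\rho(e_j)]$ proves (3.1).

Now let the errors be normal. A shift of $t$ lets us take $F=\Phi$ in (3.1). The derivative of the standard bivariate normal distribution function in its correlation equals its density (Plackett (1954)). Integrating the correlation $2v-1$ from zero to one gives
$$\Phi(t)(1-\Phi(t))=\int_{1/2}^1\phi_v(t)\,\mathsf m(dv),\qquad \mathsf m(dv)=\frac{dv}{\sqrt{2\pi(1-v)}}. \tag{A.3}$$
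Consequently $\Omega=\sum_j\int P_{j,v}(Y_j\text{ has rank }r)\,\mathsf m(dv)$. Under $P_{j,v}$, the vector $Y$ is normal with mean $\mathbf q$ and covariance $\Sigma=\mathrm{Id}-(1-v)\mathbf u_j\mathbf u_j'$, where $\mathbf u_j$ is the $j$th unit vector.

Ranks depend only on $\Pi Y$, where $\Pi=\mathrm{Id}-\mathbf 1\mathbf 1'/k$. Since $|\Pi\mathbf u_j|^2=(k-1)/k$ and $v\ge1/2$, the matrix $\Pi\Sigma\Pi-\theta\Pi$ is positive semidefinite. Let $W_{j,v}$ be centered normal with this covariance. Then $\Pi Y$ has the law of $\Pi(\mathbf q+\sqrt\theta Z+W_{j,v})$, where $Z$ is an independent standard normal vector. The second assertion follows with
$$\Omega_0(\mathbf x)=\sum_j\int_{1/2}^1P(\text{coordinate }j\text{ of }\mathbf x+W_{j,v}\text{ has rank }r)\,\mathsf m(dv), \tag{A.4}$$
where ties are broken by index. □

#### A.1.2. Proof of Lemma 4(i)

Put $m_l(\mathbf q)=\int y_{(r)}^l\prod_jf(y_j-q_j)\,d\mathbf y$ and $V_j=m_2-2q_jm_1+q_j^2$. Then
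$$D^\circ(\mathbf q)=\sum_j\ell(-q_j)-\sum_jw\big(t(\mathbf q)-q_j\big)V_j(\mathbf q). \tag{A.5}$$
The functions $F,\ell,w,m_1,m_2$ are entire. The identity $|f(x+\mathrm iy)|=e^{y^2/2}f(x)$ shows that, when imaginary parts are bounded, $w$ is bounded and $V_j=O(1+|\mathbf q|^2)$.

At a real solution of (2.1), the derivative of its left side in $t$ is at least $f(t-q_{(r)})\ge c$. All first and second derivatives of that left side are bounded when imaginary parts are bounded. The implicit function theorem therefore extends $t(\mathbf q)$ to a complex ball of fixed radius around each real point, on which $t$ varies by at most one. These extensions agree on overlaps. Formula (A.5) gives the result. □

#### A.1.3. Proof of Lemma 4(ii)

Changing the signs of the responses if necessary, assume $\tau\le1/2$. If $k\tau<1$, put $\nu=0$ and let $T\to+\infty$. Otherwise put $\nu=1$ and let $T\to-\infty$. In both cases $0<k\tau-\nu<k-2$. Define the real number $t_0$ by $(k-2)F(t_0)=k\tau-\nu$. Call a quantity *negligible* if it is $O(e^{-cT^2})$ for some $c>0$.

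*Step 1: a complex parametrization of (2.1).* Put
$$\Gamma_T(t)=(k-2)F(t)+F(t-T),\qquad \Gamma_\infty(t)=(k-2)F(t)+\nu .$$
Their difference is negligible on the complex disc $|t-t_0|\le1$. Also $\Gamma_\infty(t_0)=k\tau$ and $\Gamma_\infty'(t_0)>0$. By Rouché's theorem, for large $|T|$ both functions have holomorphic inverses on a fixed disc around $k\tau$, with values near $t_0$. These inverses are real on the real axis, and their difference is negligible.

For $b>k$, let
$$\mathcal U=\{x=\sqrt{2\zeta}:\ \operatorname{Re}\zeta>-k,\ |\zeta|>b\},$$
using the principal square root. This is a connected open set containing a real half-line. On it,
$$|\Phi(-x)|\le\int_0^\infty|\phi(x+y)|\,dy\le\frac{|\phi(x)|}{\operatorname{Re}x}\le\frac{e^k}{\sqrt{|\zeta|-k}}. \tag{A.6}$$
Fix $b$ so large that
$$t_T(x)=\Gamma_T^{-1}\big(k\tau-\Phi(-x)\big),\qquad s_T(x)=x+z+t_T(x)$$
are holomorphic on $\mathcal U$, also for $T=\infty$. For real $x$ we have $F(t_T-s_T)=\Phi(-x)$. Hence, for finite $T$, the value $t_T(x)$ solves (2.1) at $\mathbf q=(0,\dots,0,T,s_T(x))$.

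Substitute $t_T(x)$ and this $\mathbf q$ into (A.5). We obtain a holomorphic function $\Psi_T$ on $\mathcal U$ that equals $d\circ s_T$ on the real half-line.

*Step 2: $s_T$ has a critical point.* Differentiation gives
$$s_\infty'(x)=1+\frac{e^{-\zeta}}{\sqrt{2\pi}(k-2)f(t_\infty(x))}.$$
Put $\zeta=\xi+2\pi\mathrm il$ and let the integer $l$ tend to infinity. By (A.6), the right side converges locally uniformly on $\operatorname{Re}\xi>-k$ to
$$1+\frac{e^{-\xi}}{\sqrt{2\pi}(k-2)f(t_0)} .$$
This nonconstant function has a zero with $\operatorname{Re}\xi\ge-\log(k-2)>-k$. By Hurwitz's theorem, $s_\infty'$ has a zero $x_\infty\in\mathcal U$. The zero has finite order, because $s'_\infty>1$ on the real half-line. By Rouché's theorem, $s_T'$ has a zero $x_T$ with $x_T-x_\infty$ negligible.

*Step 3: $x_T$ is not a critical point of $\Psi_T$.* Since $s_T'(x_T)=0$ and $t_T'(x_T)=-1$,
$$\Psi_T'(x_T)=\sum_jw'\big(t_T(x_T)-q_j\big)V_j(\mathbf q),\qquad \mathbf q=(0,\dots,0,T,s_T(x_T)). \tag{A.7}$$
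For real bounded $s$, the response with quantile $T$ is the largest (if $\nu=0$) or the smallest (if $\nu=1$), outside an event of negligible probability. Then $y_{(r)}$ is the $(r-\nu)$th smallest of the other responses. Thus $m_1$ and $m_2$ converge as $|T|\to\infty$, with negligible error. This holds locally uniformly in complex $s$, because $|f(y-s)|\le Cf(y-\operatorname{Re}s)$. Denote the limits at $s_\infty(x_\infty)$ by $\bar m_1,\bar m_2$, and put $\bar t=t_\infty(x_\infty)$.

Every term of (A.7) with $j\ne k-1$ is therefore a constant plus a negligible quantity. For the remaining term, put $u=t-T$ with $|t-t_0|\le1$. Up to negligible errors,
$$\ell(u)=\alpha u-\beta,\qquad w'(u)=(2\beta-\alpha u)/u^3.$$
Here $\alpha=\nu-\tau\ne0$. The constant $\beta>0$ is $\int_{-\infty}^0F$ if $\nu=0$ and $\int_0^\infty(1-F)$ if $\nu=1$. Up to a constant and a negligible error, (A.7) thus equals
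$$\frac{2\beta-\alpha(\bar t-T)}{(\bar t-T)^3}\,\big(T^2-2\bar m_1T+\bar m_2\big).$$
This rational function of $T$ tends to $-\alpha$ at infinity and vanishes at $T=\bar t-2\beta/\alpha$, so it is not constant. A nonconstant rational function cannot differ negligibly from a constant. We may therefore fix a real $T\neq 0$ with $\Psi_T'(x_T)\ne0$.

*Step 4: the approximation bound.* Choose a nondegenerate compact real interval $I'\subset\mathcal U$ and a closed disc $\mathcal D\subset\mathcal U$ centered at $x_T$. Let $\mathcal U'$ be a bounded domain that contains both and has closure in $\mathcal U$. By the two-constants theorem (Ransford (1995), Section 4.3), there is $\vartheta\in(0,1)$ such that
$$\sup_{\mathcal D}|\psi|\le\Big(\sup_{I'}|\psi|\Big)^\vartheta\Big(\sup_{\mathcal U'}|\psi|\Big)^{1-\vartheta}$$
for every bounded holomorphic $\psi$ on $\mathcal U'$.

Apply this to $\psi=\Psi_T-\mathcal E\circ s_T$. Whatever $\mathcal E$ is, $\psi'(x_T)=\Psi_T'(x_T)\neq0$. Cauchy's estimate gives $\sup_{\mathcal D}|\psi|\ge c$. This proves (3.2) with $I=s_T(I')$, $R=\sup_{\mathcal U'}|s_T|$ and $a=(1-\vartheta)/\vartheta$. □

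### A.2. *Proofs of Propositions 6–8*

#### A.2.1. Proof Strategy

The following lemmas reduce the upper and lower bounds to questions about one group. Both apply to either loss.

LEMMA 10. *Suppose Assumptions 1 and 2 hold. Let $\hat D(\mathbf y)$ satisfy, for some $b\ge0$, $\sigma\ge1$ and all $\mathbf q$,*
$$|\mathbb E\hat D-D(\mathbf q)|\le b(1+|\mathbf q|^2),\qquad |\hat D-\mathbb E\hat D|\le\sigma(1+|\mathbf e|^2).$$
*The maximizer of $\sum_gh_g\hat D(\mathbf y_g)$ over a list of at most $M$ models has regret at most $C(b+\sigma N^{-1/2})$ on $Q_B$.*

*Proof.* By (2.2), the excess loss is at most
$$\frac2n\max_{h\in H}\Big|\sum_gh_g\big(\hat D(\mathbf y_g)-\Delta_g\big)\Big|.$$
The means of the summands contribute at most $Cb$. By (A.1), the centered summands are independent and subexponential with scale $C\sigma$. Bernstein's inequality and a union bound show that the expected maximum of their absolute sums is at most $C\sigma(\sqrt{p\log M}+\log M)$. Divide by $n$ and use $\log M\le p$. □

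LEMMA 11. *Suppose Assumption 1 holds and $B$ exceeds a constant depending on $k,\tau,f$. Let $\pi_\pm$ be probability laws on $\mathbb R^k$ with $\int|\mathbf q|^4d\pi_\pm\le1$. Let $p_\pm$ be the densities of $\mathbf q+\mathbf e$ when $\mathbf q\sim\pi_\pm$. If*
$$\int(\sqrt{p_+}-\sqrt{p_-})^2\le\frac1{8N}, \tag{A.8}$$
*then $\mathcal R\ge c\delta-CN^{-1/2}$, where $\delta=|\int D\,d(\pi_+-\pi_-)|$.*

*Proof.* Label the priors so that $\int D\,d(\pi_+-\pi_-)=\delta$. We first arrange for their expected gains to have opposite signs.

Translation equivariance gives $D(a\mathbf 1)=k\ell(-a)+D(\mathbf 0)$, and $D(\mathbf 0)<0$. Choose $a_0>0$ with $D(a_0\mathbf 1)=|D(\mathbf 0)|$. By (A.1), $|\int D\,d\pi_\pm|\le C$. Hence, for a sufficiently small constant $\alpha>0$, there is $a\in[0,a_0]$ such that
$$\tilde\pi_\pm=\alpha\pi_\pm+(1-\alpha)\delta_{a\mathbf 1}\qquad\text{satisfy}\qquad\int D\,d\tilde\pi_\pm=\pm\alpha\delta/2 .$$
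Here $\delta_{\mathbf x}$ is the point mass at $\mathbf x$. By convexity, these priors also satisfy (A.8).

Next we use the hypercube method of Assouad (1983). Form $J=\lfloor\log_2M\rfloor$ disjoint batches of $G=\lfloor p/J\rfloor$ groups. Then $N/2\le G\le2N$ and $JG\ge p/2$. Let $H$ consist of all unions of batches. Give the batches independent uniform signs. Within each batch, draw the $\mathbf q_g$ independently from $\tilde\pi_+$ or $\tilde\pi_-$ according to its sign. Set $\mathbf q_g=\mathbf 0$ in any remaining groups.

The two possible data laws of a batch have total variation distance at most $\sqrt{G/(8N)}\le1/2$. The other data carry no information about its sign. So, with probability at least $1/4$, any rule treats the batch differently from the model $h^\dagger$ that includes exactly the positive batches.

Given the sign, the sum of the $\Delta_g$ over a batch has mean $\pm G\alpha\delta/2$. By (A.1), its variance is at most $CG$. Using (2.2) and averaging over the prior, we obtain
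$$\mathbb E\big[L(\hat h)-L(h^\dagger)\big]\ge\frac Jn\Big(\frac{G\alpha\delta}8-C\sqrt G\Big)\ge c\delta-CN^{-1/2}.$$

Finally, if $B\ge2+a_0^2$, Chebyshev's inequality, conditional on the signs, gives $P(q\notin Q_B)\le C/p$. The excess loss is at most $n^{-1}\sum_g|\Delta_g|$, which has bounded second moment. The event $q\notin Q_B$ therefore contributes at most $Cp^{-1/2}\le CN^{-1/2}$ and can be discarded. □

#### A.2.2. Proof of the Upper Bounds

For Proposition 7, take $\hat D(\mathbf y)=A(\mathbf y)-(\Omega_0*K^\rho)(\mathbf y+z\mathbf 1)$. By Lemma 3, its bias is $\Omega_0*K'$, where
$$\mathcal FK'(\boldsymbol\xi)=e^{-\theta|\boldsymbol\xi|^2/2}\big(1-\chi(|\boldsymbol\xi|^2-\log N)\big).$$
Inequality (A.2) gives
$$\|K'\|_1\le(\log N)^CN^{-\theta/2},\qquad\|K^\rho\|_1\le(\log N)^CN^{(1-\theta)/2}.$$
The function $A$ is Lipschitz and $\Omega_0$ is bounded. Lemma 10 gives the bound $(\log N)^CN^{-\theta/2}$, as required.

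For Proposition 6, take $\hat D(\mathbf y)=(D^\circ*K^\circ)(\mathbf y+z\mathbf 1)$. Its mean is $D^\circ*\kappa_{\Lambda_0}^{\otimes k}$. By (A.2), $\|K^\circ\|_1\le Ce^{3k\Lambda_0^2}=CN^{1/4}$. By (A.1), we may take $\sigma=CN^{1/4}$.

To bound the bias, write $\kappa_2-\kappa_1=2\operatorname{Re}\psi$, where $\mathcal F\psi$ is smooth and supported in $[1,4]$. Integration by parts gives
$$|\psi(x+\mathrm iy)|\le C(1+|x|)^{-4}e^{-y},\qquad y\ge0.$$
For $\Lambda\ge1$, convolve $D^\circ$ with $\Lambda\psi(\Lambda\,\cdot)$ in one coordinate. By Lemma 4(i), we may shift the line of integration by $\mathrm i\eta/2$. The convolution is then bounded by $C(1+|\mathbf q|^2)e^{-\eta\Lambda/2}$.

Sum this bound over $\Lambda=\Lambda_0,2\Lambda_0,4\Lambda_0,\dots$. It follows that smoothing with $\kappa_{\Lambda_0}$ in one coordinate changes $D^\circ$ by at most $C(1+|\mathbf q|^2)e^{-\eta\Lambda_0/2}$. Telescoping over the coordinates gives $b=Ce^{-\eta\Lambda_0/2}$. Lemma 10 completes the proof. □

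#### A.2.3. Proof of the Lower Bounds in Proposition 6

Let $\mu$ be a signed measure on $\mathbb R$ with total mass zero and $\int(1+s^4)\,d|\mu|\le C$. Map its positive and negative parts to the line $s\mapsto(0,\dots,0,T,s)$. Multiply both by a small constant and put the remaining mass at $\mathbf 0$. This gives priors $\pi_\pm$ with fourth moments at most one. Squared Hellinger distance is at most $L^1$ distance, so Lemma 11 yields
$$\|\mu*f\|_1\le\frac1{8N}\quad\Longrightarrow\quad\mathcal R^\circ\ge c\Big|\int d(s)\,\mu(ds)\Big|-CN^{-1/2}. \tag{A.9}$$

The function $\kappa$ is entire and satisfies $|\kappa(s)|\le C(1+|s|)^{-4}e^{2|\operatorname{Im}s|}$. Also $|d(s)|\le C(1+s^2)$ on $\mathbb R$. Hence $d*\kappa_\Lambda$ is entire and bounded by $Ce^{2R\Lambda}$ on $|s|\le R$. By (3.2), for large $\Lambda$ there is $s_0\in I$ with
$$|d(s_0)-(d*\kappa_\Lambda)(s_0)|\ge e^{-C\Lambda}. \tag{A.10}$$
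Take $\mu=\delta_{s_0}-\kappa_\Lambda(s-s_0)\,ds$. By (A.2),
$$\|\mu*f\|_1=\|f-\kappa_\Lambda*f\|_1\le Ce^{-\Lambda^2/4}.$$
With $\Lambda=3\sqrt{\log N}$, (A.9) and (A.10) prove the first lower bound.

For bounded signals, let $P_m$ be the best uniform approximation to $d$ on $I$ by a polynomial of degree at most $m$. It is bounded on $I$ by $2\sup_I|d|$. Bernstein's growth inequality for polynomials bounds it by $Ce^{Cm}$ on $|s|\le R$. Thus (3.2) gives $\sup_I|d-P_m|\ge e^{-Cm}$.

By the Hahn–Banach theorem, some signed measure $\mu$ on $I$ of norm one annihilates these polynomials and has $\int d(s)\,\mu(ds)\ge e^{-Cm}$. The Hermite expansion $\phi(y-s)=\phi(y)\sum_l\mathrm{He}_l(y)s^l/l!$ gives
$$\|\mu*f\|_1\le\sum_{l>m}\frac{C^l}{\sqrt{l!}}.$$
For $m=\lceil3\log N/\log\log N\rceil$ and large $N$, this is at most $1/(8N)$. Every signal drawn in Lemma 11 is now bounded by a constant depending only on $k,\tau$. After enlarging $B_0$, (A.9) proves the second lower bound. □

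#### A.2.4. Proof of the Lower Bound in Proposition 7

Put $\lambda=\log N$, $V=\lambda^2$ and
$$\boldsymbol\xi=\sqrt{\frac{\lambda}{k(k-1)}}\,(k-1,-1,\dots,-1).$$
Then $|\boldsymbol\xi|^2=\lambda$ and $\sum_j\xi_j=0$. Define
$$\mu(\mathbf q)=\partial_1\cdots\partial_k\big[\sin(\boldsymbol\xi'\mathbf q)\,\phi_V^{\otimes k}(\mathbf q)\big].$$
This function integrates to zero. We will use the Gaussian identity
$$\psi_{v,\xi}(t):=\int\phi_v(t-x)\phi_V(x)e^{\mathrm i\xi x}dx=\phi_{V+v}(t)\exp\Big\{\frac V{V+v}\Big(\mathrm i\xi t-\frac{v\xi^2}2\Big)\Big\}. \tag{A.11}$$
Direct differentiation and (A.11) give the pointwise bounds
$$|\mu|\le C_1\lambda^{k/2}\phi_{2V}^{\otimes k},\qquad|\mu*\phi^{\otimes k}|\le C\lambda^{k/2}e^{-\lambda/2}\phi_{2V+1}^{\otimes k}. \tag{A.12}$$
Set
$$\pi_\pm=(1-\epsilon)\delta_{\mathbf 0}+\epsilon\Big(\phi_{2V}^{\otimes k}\pm\frac{\mu}{C_1\lambda^{k/2}}\Big)d\mathbf q,\qquad\epsilon=c_1V^{-2}.$$
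For small $c_1$, these are probability laws with fourth moments at most one. By (A.12),
$$\int(\sqrt{p_+}-\sqrt{p_-})^2\le\int\frac{(p_+-p_-)^2}{p_++p_-}\le C\epsilon e^{-\lambda}.$$
Thus (A.8) holds for large $N$.

Since $\theta<1$, Lemma 11 reduces the proof to showing $|\int D^\rho\mu|\ge\lambda^{-C}e^{-\theta\lambda/2}$. As $|A(\mathbf y)|\le C|\mathbf y|$, (A.12) bounds the contribution of $\mathbb EA$ by $\lambda^Ce^{-\lambda/2}$. It therefore suffices to prove the same lower bound for $|\int\Omega\mu|$.

Take $F=\Phi$ in (3.1), as before. The probability there is a sum of $\binom{k-1}{r-1}$ products, each with $r-1$ factors $\Phi$ and $k-r$ factors $1-\Phi$. Hence
$$\partial_1\cdots\partial_k\Omega(\mathbf q)=(-1)^r\binom{k-1}{r-1}\sum_j\int S'(t-q_j)\prod_{l\ne j}\phi(t-q_l)\,dt .$$
By Lemma 3, $\Omega$ and its derivatives are bounded, so we may integrate by parts. Using (A.3), we get
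$$\Big|\int\Omega\mu\Big|=\binom{k-1}{r-1}\Big|\sum_j\int_{1/2}^1\operatorname{Im}I_{j,v}\ \mathsf m(dv)\Big|,\qquad I_{j,v}=\int\psi_{v,\xi_j}'(t)\prod_{l\ne j}\psi_{1,\xi_l}(t)\,dt .$$
Insert (A.11) and substitute $t=\sqrt Vx$. Because $\sum_l\xi_l=0$, the combined phase of the exponentials is $O(|x|\lambda^{-1/2})$. Dominated convergence gives, uniformly in $v\in[1/2,1]$,
$$I_{j,v}=(1+o(1))\,\mathrm i\xi_jV^{(1-k)/2}\exp\Big\{-\frac{\lambda-(1-v)\xi_j^2}2\Big\}\int\phi(x)^k\,dx .$$

For $j=1$ the imaginary part is positive, and $\lambda-\xi_1^2/2=\theta\lambda$. The range $1/2\le v\le1/2+1/\lambda$ alone contributes at least $\lambda^{-C}e^{-\theta\lambda/2}$.

Each $j\ge2$ contributes at most $\lambda^Ce^{-\theta'\lambda/2}$ in absolute value, where $\theta'=1-1/(2k(k-1))$. Since $k\ge3$, we have $\theta'>\theta$. The first term dominates, and the bound follows. □

#### A.2.5. Proof of Proposition 8

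Let $\gamma=\sqrt{\phi_{1/2}}$ and $\gamma_\Lambda=\gamma*\kappa_{\Lambda/4}$. Every Schwartz seminorm of $\gamma_\Lambda-\gamma$ is $O(e^{-c\Lambda^2})$. Normalize $\phi_{1/2}*\gamma_\Lambda^2$ to a density, and translate it so that its $\tau$-quantile is zero. Call the result $f_\Lambda$.

This is a positive Schwartz density. Its Fourier transform vanishes outside $[-\Lambda,\Lambda]$, so $\kappa_\Lambda*f_\Lambda=f_\Lambda$. Moreover,
$$\sup_x(1+x^6)|f_\Lambda(x)-\phi(x+z)|\le Ce^{-c\Lambda^2}. \tag{A.13}$$

Keep $T$, $I$ and $d$ from Lemma 4. Let $d_\Lambda(s)$ be the expected gain $D^\circ(0,\dots,0,T,s)$ under $f_\Lambda$. By (A.13), each of $\ell,w,t,m_1,m_2$ in (A.5) changes by $O(e^{-c\Lambda^2})$, uniformly for $s\in I$. For $t$, this uses the lower bound on the derivative in Section A.1.2. Thus, with constants independent of large $\Lambda$,
$$\sup_I|d_\Lambda-d|\le Ce^{-c\Lambda^2},\qquad|d_\Lambda(s)|\le C(1+s^2)\quad(s\in\mathbb R).$$
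Apply (3.2) to $\mathcal E=d_\Lambda*\kappa_\Lambda$, as in (A.10). For some $s_0\in I$,
$$|d_\Lambda(s_0)-(d_\Lambda*\kappa_\Lambda)(s_0)|\ge e^{-C\Lambda}-Ce^{-c\Lambda^2}.$$
Fix $\Lambda$ so large that the right side is positive and (A.13) is at most $\varepsilon$. Take $f=f_\Lambda$.

The measure $\mu=\delta_{s_0}-\kappa_\Lambda(s-s_0)\,ds$ now satisfies $\mu*f=0$. The two priors of Section A.2.3 therefore give identical data laws and different expected gains. They do not depend on $p$. The proof of Lemma 11 with $M=2$ uses $H=\{\mathbf 0,\mathbf 1\}$ and gives regret at least $c$ for all large $p$.

Neither $\tilde\pi_+$ nor $\tilde\pi_-$ is concentrated at $\mathbf 0$. Hence $L^\circ(\mathbf 0)\ge c$ outside a set of prior probability $O(1/p)$. The last step of that proof lets us discard this set as well.

For the other model, $\mathbb EL^\circ(\mathbf 1)\ge c$ for every signal. Indeed $w(t-q_{(r)})\ge c$, and $y_{(r)}$ has density at most $k\sup f$, so its variance is bounded below.

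For each rule we have thus found $q\in Q_B$ at which both risks and the regret are at least $c$. By (A.1), the excess loss has bounded second moment on $Q_B$. By the Paley–Zygmund inequality, it exceeds $c/2$ with probability bounded away from zero. Since $\min_HL^\circ\le\sqrt B$, the conclusion follows after decreasing $c$. □
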